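# Gray-Box Diffusion Control: Parameters, Memory and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

A gray-box controller steers a frozen diffusion model using only the denoising outputs exposed along the sampling path. Yang et al. (2026) propose such a controller, DiffCon, and argue that it can be lightweight. We ask how much KL-regularized reward a lightweight gray-box controller can guarantee, and answer the question for bounded linear rewards. In dimension $d$, with $B$ trained bits and access to $K$ earlier outputs, the worst-case gain is

$$\widetilde\Theta\Big(\min\Big\{1,\ \frac{\log(B+2)}{d}+\sqrt{\frac Kd}\Big\}\Big).$$

By comparison, shifting the input of the backbone attains the optimal gain, which has order one. The control problem is Markov, yet memory is exponentially more useful than parameters. We give a controller with no trained parameters and one remembered output whose guarantee no memoryless side network can match with fewer than $\exp(\widetilde\Omega(\sqrt d))$ bits. The impossibility result allows exact real-valued outputs, unlimited computation and white-box training.

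## 1 Introduction

Diffusion Controller (DiffCon) treats reward finetuning as a linearly-solvable Markov decision process (LS-MDP) and writes the optimal score as the pretrained score plus a correction (Yang et al., 2026). A small side network computes the correction from the current output of the frozen backbone. In the reported experiments, this network beats LoRA under supervised and reward-weighted training but trails it under PPO.

The decomposition identifies the inputs that an *arbitrarily large* side network needs. It does not say what a small one can achieve. Nor does it say whether the current output is the right input for a small one. Earlier outputs are useless to a controller that knows the dynamics, but a small controller cannot store the dynamics. This suggests a question:

> What gain can a gray-box controller guarantee, as a function of its size and of the number of exposed outputs it uses?

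### 1.1 Our contribution

We determine this gain up to logarithmic factors for bounded linear rewards and exact backbones (Theorem 1). At any fixed regularization strength $\tau\in(0,1]$, the result includes the following cases.

| Controller | Worst-case gain |
|---|---|
| May shift the backbone's input | $\Theta(1)$, optimal |
| $\mathrm{poly}(d)$ bits, current output only | $\widetilde\Theta(1/d)$ |
| No trained bits, one earlier output | $\widetilde\Theta(1/\sqrt d)$ |
| $\mathrm{poly}(d)$ bits, $1\le K\le d$ earlier outputs | $\widetilde\Theta(\sqrt{K/d})$ |

The proof has three parts: **(i)** a training-free controller, built from the square root of the realized covariance of the denoiser, that attains the memory term; **(ii)** a trained memoryless controller that attains the size term; and **(iii)** a family of backbones on which no combination of size and memory does substantially better.

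### 1.2 Related work

**Control and adapters.** The KL-regularized formulation goes back to Todorov (2006). Uehara et al. (2024) and Tang (2024) develop it for continuous-time diffusion finetuning with unrestricted controls. Zeng and Lee (2024) study the expressive power of LoRA, which modifies the backbone.

**Complexity of steering.** Moitra et al. (2026) show that linear rewards are tractable when the score can be queried at chosen points. They also prove hardness for quadratic rewards, as do Gupta et al. (2024), under complexity assumptions. Xun and Price (2026) prove query lower bounds for sampling itself. Our obstruction is unconditional and concerns linear rewards. It arises because a side network sees the backbone only along its own trajectory.

**Guidance without derivatives.** The closest algorithmic work is Free Hunch (Rissanen et al., 2025), which estimates the denoiser covariance from earlier outputs by quasi-Newton updates. Other methods use stored samples (Kim et al., 2026) or additional value queries (Zhu et al., 2026). We know of no earlier worst-case characterization of the gain in terms of controller size or memory.

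**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\log d$.

## 2 Preliminaries

**Diffusion models.** We index the exact reverse process by its signal-to-noise ratio, as in stochastic localization (Eldan, 2013; Montanari, 2023). Let $X\sim p$ have a finite fourth moment, and let $Y_t=tX+\xi_t$ for an independent Brownian motion $\xi$. Define

$$\Lambda(t,y)=\log\mathbb E\, e^{\langle y,X\rangle-t|X|^2/2},\qquad m=\nabla_y\Lambda,\qquad \Sigma=\nabla_y^2\Lambda .$$

Then $m_t=m(t,Y_t)$ and $\Sigma_t=\Sigma(t,Y_t)$ are the posterior mean and covariance of $X$. For a Brownian motion $W$ in the filtration $(\mathcal F_t)$ of $Y$,

$$dY_t=m_t\,dt+dW_t,\qquad dm_t=\Sigma_t\,dW_t,\qquad \lim_{t\to\infty} Y_t/t=\lim_{t\to\infty} m_t=X. \tag{1}$$

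The path on $[0,t]$ has density $e^{\Lambda(t,Y_t)}$ with respect to Wiener measure.

In DDPM notation, $t=\bar\alpha/(1-\bar\alpha)$, the state is $Y_t/\sqrt{t(1+t)}$, and the predicted noise is $(Y_t-tm_t)/\sqrt t$. Exposing the state and the predicted noise is therefore equivalent to exposing $(Y_t,m_t)$.

**KL-regularized control.** A progressively measurable control $u$ is *admissible* if $\int_0^\infty|u_t|^2dt<\infty$ a.s. and

$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\int_0^\infty\langle u_t,dW_t\rangle-\frac12\int_0^\infty|u_t|^2dt\Big)$$

has mean one. Under $\mathbb Q$ the drift of $Y$ is $m_t+u_t$, and $D_{\rm KL}(\mathbb Q\|\mathbb P)=\frac12\mathbb E_{\mathbb Q}\int|u_t|^2dt$. The *gain* is the improvement in the LS-MDP objective:

$$\mathrm{Gain}_p(u)=\mathbb E_{\mathbb Q}\,r(X)-\mathbb E\, r(X)-\tau D_{\rm KL}(\mathbb Q\|\mathbb P).$$

Inadmissible controls have gain $-\infty$.

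**Linear rewards.** Fix $d\ge2$, $\tau\in(0,1]$ and a unit vector $v$, and put $r(x)=\langle v,x\rangle$. Let $\mathcal P_d$ be the set of laws with

$$\mathbb E|X|^4\le d^2,\qquad |r(X)|\le1\ \text{a.s.},\qquad \mathrm{Var}\,r(X)\ge\tfrac14 .$$

The first condition holds for data in $[-1,1]^d$. The last leaves room for improvement. Indeed, testing the density $1+\frac12(r-\mathbb Er)$ shows that the optimal gain is at least $1/16$, and it is at most $2$. The optimal control is an input shift (Moitra et al., 2026, Lemma 3.3):

$$u_t^\star=m(t,Y_t+v/\tau)-m(t,Y_t). \tag{2}$$

## 3 Gray-Box Control with Bounded Size and Memory

### 3.1 Framework

A *$(B,K)$-architecture* consists of deterministic measurable times $s_1(t),\dots,s_K(t)\in(0,t]$ and at most $2^B$ measurable maps $\pi_b$. With $s_0(t)=t$, the parameter value $b$ gives the control

$$u^b_t=\pi_b\Big(t,\ \big(Y_{s_j(t)},m_{s_j(t)}\big)_{j=0}^K\Big).$$

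The architecture may depend on $d$, $v$ and $\tau$. Training may choose $b$ with complete knowledge of $p$. The best guarantee is

$$\mathcal G(B,K)=\sup_{\text{architectures}}\ \inf_{p\in\mathcal P_d}\ \max_b\ \mathrm{Gain}_p(u^b).$$

DiffCon has $K=0$, and $B$ is the number of bits in its side network. Here we read DiffCon as calling the backbone once per step at the current state, as in Proposition 2 of Yang et al. (2026). A recurrent or attention-based controller that reads the backbone at $T$ fixed times has $K\le T$.

**Theorem 1 (size and memory).** *For integers $B,K\ge0$, let*

$$\varepsilon=\min\Big\{1,\ \frac{\log(B+2)}d+\sqrt{\frac Kd}\Big\}.$$

*Then*

$$\frac{c\,\varepsilon}{\log d}\ \le\ \mathcal G(B,K)\ \le\ C\Big(\frac{\log d}{\tau^2}\Big)^{10}\varepsilon .$$

The first inequality follows from Propositions 1 and 2, and the second from Proposition 3.

### 3.2 A controller with memory

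To first order in $1/\tau$, the control (2) is $\Sigma_tv/\tau$. The backbone does not expose $\Sigma_t$, but by (1) its output has quadratic variation $\Sigma_t^2dt$. We therefore take the square root of the realized covariance

$$\Gamma_t=\frac1{Kh}\sum_{j=1}^K\big(m_{t-(j-1)h}-m_{t-jh}\big)\big(m_{t-(j-1)h}-m_{t-jh}\big)^\top .$$

**Proposition 1 (training-free control).** *Let $1\le K\le d$, $t_\star=\sqrt{K/d}$ and $h=10^{-6}d^{-3}$. There is an absolute constant $c_\star>0$ such that*

$$u_t=c_\star\Big(v\,\mathbf 1\{t\le t_\star\}+\sqrt{t_\star}\ \Gamma_t^{1/2}v\ \mathbf 1\{Kh<t\le Kh+t_\star\}\Big) \tag{3}$$

*satisfies $\mathrm{Gain}_p(u)\ge c\sqrt{K/d}$ for every $p\in\mathcal P_d$.*

See Appendix A.1 for the proof. The first term of (3) succeeds when the reward is still uncertain at time $t_\star$. Otherwise the reward was resolved quickly, so $v$ must overlap with large eigenvalues of $\Sigma_t$. These are the directions that $\Gamma_t$ detects.

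**Relationship to existing covariance estimators.** The idea of extracting covariance information from the trajectory appears in Rissanen et al. (2025). Proposition 1 adds a guarantee for every backbone in $\mathcal P_d$, even when $K=1$ and the estimate has rank one. Theorem 1 shows that its rate is optimal up to logarithms.

### 3.3 A controller without memory

**Proposition 2 (trained control).** *For every $B$, we have $\mathcal G(B,0)\ge c/d$. If $B\ge Cd^4$, then $\mathcal G(B,0)\ge c\min\{1,\log B/d\}$.*

See Appendix A.2 for the proof. When the reward is resolved early, the controller cancels the backbone for a short time and substitutes the denoiser of a stored sample. The analysis uses soft covering (Han and Verdú, 1993).

## 4 Gray-Box Control: Limits

**Proposition 3 (hard backbones).** *For every $(B,K)$-architecture there is $p\in\mathcal P_d$ with*

$$\max_b\mathrm{Gain}_p(u^b)\le C(\tau^{-2}\log d)^{10}\varepsilon .$$

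See Appendix A.3 for the proof. The hard backbone is a mixture with more components than the controller can memorize. In each component, the rewarded coordinate is a cosine of a hidden direction $w$ in a hidden $k$-dimensional subspace. It is resolved at time about $(k+\log B)/d$, which limits the gain from pushing along $v$. The exposed outputs reveal about a fraction $(K+1)/k$ of $|w|^2$, which limits the gain from pushing along $w$. For $K\ge1$, these effects balance at $k\approx\sqrt{Kd}$.

For $K=0$, a reflection symmetry also hides the *sign* of the cosine's slope. We can then take $k$ polylogarithmic, which explains the jump between $K=0$ and $K=1$.

**Consequences for side networks.** Fix $\tau$. A memoryless side network needs $\exp(\widetilde\Omega(\sqrt d))$ bits to match the guarantee of (3) with $K=1$. Guaranteeing a constant fraction of the optimal gain requires $K=\widetilde\Omega(d)$ or $\log B=\widetilde\Omega(d)$. Both statements hold for every training objective.

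**Relationship to existing lower bounds.** Our treatment of trained bits adapts the standard information argument for the Index problem (see Kremer et al., 1999, for that problem). Conditional rotation invariance is familiar from matrix-vector query bounds (Braverman et al., 2020). Two further difficulties arise here: an exact output depends on every mixture component, and the controller changes the law of its own observations.

## 5 Conclusion

For bounded linear rewards, the guarantee of a gray-box controller grows with the logarithm of its size and the square root of its memory. This suggests giving a side network earlier denoiser outputs, or letting it shift the backbone's input, before enlarging it.

The results are worst-case and asymptotic, and we have not tested them experimentally. They assume an exact denoiser and continuous-time sampling, and (3) uses closely spaced outputs. The hard backbones have Gaussian tails and $(B+2)\exp(\widetilde O(1+\sqrt{Kd}))$ components. Positive guarantees for nonlinear rewards or learned denoisers remain open.

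## A Deferred Proofs

**Notation.** Put $M_t=\langle v,m_t\rangle$, $g_t=\Sigma_tv$, $V=\mathrm{Var}\,r(X)$ and $V_t=\mathrm{Var}\,M_t=\mathbb E\int_0^t|g_s|^2ds$. For $p\in\mathcal P_d$, the law of total variance and (1) give

$$0\le v^\top\Sigma_tv\le1,\qquad \mathbb E\,v^\top\Sigma_tv=V-V_t,\qquad \mathbb E\,\mathrm{tr}\,\Sigma_t\le d,\qquad \mathbb E\int_0^\infty\|\Sigma_t\|_F^2dt\le d. \tag{4}$$

The gain is nonincreasing in $\tau$, so we take $\tau=1$ in A.1 and A.2.

### A.1 Proof of Proposition 1

The following lemma, proved in A.4, converts correlation with $g$ into gain.

**Lemma 1.** *There is an absolute $c_0>0$ with the following property. Let $\bar u$ be progressively measurable and $\mathcal E=\int_0^\infty|\bar u_t|^2dt$. If $\mathbb Ee^{\mathcal E/20}\le3$ and $\mathbb E\int\langle g_t,\bar u_t\rangle dt\ge\rho$ for some $\rho\in(0,1]$, then $\mathrm{Gain}_p(c_0\rho\bar u)\ge c_0\rho^2/2$.*

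Write (3) as $u=c_\star\sqrt{t_\star}(\bar u^1+\bar u^2)$, where $\bar u^1_t=t_\star^{-1/2}v\mathbf 1\{t\le t_\star\}$. By (4),

$$\int|\bar u^1_t|^2dt=1,\qquad \mathbb E\int\langle g_t,\bar u_t^1\rangle dt\ge\sqrt{t_\star}\,(V-V_{t_\star}). \tag{5}$$

**Step 1: bound the energy.** Since $|\Gamma_t^{1/2}v|^2=v^\top\Gamma_tv$,

$$\int|\bar u_t^2|^2dt\le\frac1h\int_0^hA(a)\,da,\qquad A(a)=\sum_{n\ge0}\big(M_{a+(n+1)h}-M_{a+nh}\big)^2 .$$

We use the following inequality (Garsia, 1973). If $(A_n)$ is adapted and nondecreasing, $A_0=0$, and $\mathbb E[A_\infty-A_{n-1}\mid\mathcal F_n]\le L$ for all $n$, then $\mathbb Ee^{A_\infty/(2L)}\le2$.

As $|M|\le1$, this applies to the partial sums of $A(a)$ with $L=5$. By Jensen's inequality, $\bar u=\bar u^1+\bar u^2$ satisfies $\mathbb Ee^{\mathcal E/20}\le2e^{1/10}\le3$. Also, $\mathbb E\int|\bar u^2_t|^2dt\le1$.

**Step 2: freeze the covariance.** Write $\Sigma_t=Q_t-m_tm_t^\top$, where $Q_t=\mathbb E[XX^\top\mid\mathcal F_t]$ is a martingale. Conditional Jensen gives $\mathbb E\langle m_t,m_{t+a}\rangle^2\ge\mathbb E|m_t|^4$. Hence

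$$\mathbb E\|\Sigma_{t+a}-\Sigma_t\|_F^2\le2\big(\Phi(t+a)-\Phi(t)\big),\qquad \Phi(t)=\mathbb E\|Q_t\|_F^2+\mathbb E|m_t|^4 .$$

The function $\Phi$ is nondecreasing with values in $[0,2d^2]$, so

$$\int_0^\infty\mathbb E\|\Sigma_{t+a}-\Sigma_t\|_F^2dt\le4ad^2. \tag{6}$$

Let $S_t=\frac1{Kh}\sum_{j=1}^K\Delta_j\Delta_j^\top$ with $\Delta_j=W_{t+jh}-W_{t+(j-1)h}$, and put $\widetilde\Gamma_t=\Sigma_tS_t\Sigma_t$. For matrices $A,A'$ of equal size,

$$\|(AA^\top)^{1/2}-(A'A'^\top)^{1/2}\|_F\le\sqrt2\,\|A-A'\|_F$$

(Araki and Yamagami, 1981). Apply this to the matrices of increments. Itô's isometry and (6) give

$$\int_0^\infty\mathbb E\|\Gamma_{t+Kh}^{1/2}-\widetilde\Gamma_t^{1/2}\|_F^2dt\le8Khd^2 .$$

Define $\widetilde\rho=\mathbb E\int_0^{t_\star}\langle g_t,\widetilde\Gamma_t^{1/2}v\rangle dt$. Replace first $g_{t+Kh}$ by $g_t$ and then $\Gamma_{t+Kh}$ by $\widetilde\Gamma_t$. By Cauchy–Schwarz,

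$$\Big|\mathbb E\int\langle g_t,\bar u^2_t\rangle dt-\widetilde\rho\Big|\le(2+\sqrt8)\,d\sqrt{Kh}\le\sqrt{t_\star}/96. \tag{7}$$

**Step 3: bound the frozen correlation.** Condition on $\mathcal F_t$ and work in an eigenbasis of $\Sigma_t$, with eigenvalues $\alpha_i$. The law of $S_t$ is invariant under coordinate sign changes, so $\mathbb E\widetilde\Gamma_t^{1/2}$ is diagonal. Gaussian moments give

$$\mathbb E(\widetilde\Gamma_t)_{ii}=\alpha_i^2,\qquad \mathbb E(\widetilde\Gamma_t^2)_{ii}=\alpha_i^2\Big(\alpha_i^2+\frac{\alpha_i^2+\|\Sigma_t\|_F^2}K\Big).$$

Apply Hölder's inequality $\mathbb Ex\le(\mathbb Ex^{1/2})^{2/3}(\mathbb Ex^2)^{1/3}$ to the averaged spectral measure of $\widetilde\Gamma_t$ at the $i$th basis vector. For $\alpha_i>0$, this yields

$$\mathbb E(\widetilde\Gamma_t^{1/2})_{ii}\ge\frac{\alpha_i^2}{\alpha_i+\sqrt{2/K}\,\|\Sigma_t\|_F}.$$

Now remove the conditioning. Since $V_{t_\star}=\mathbb E\int_0^{t_\star}\sum_iv_i^2\alpha_i^2dt$, Cauchy–Schwarz and (4) give

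$$V_{t_\star}^2\le\widetilde\rho\ \mathbb E\int_0^{t_\star}\sum_iv_i^2\alpha_i\Big(\alpha_i+\sqrt{2/K}\,\|\Sigma_t\|_F\Big)dt\le\widetilde\rho\Big(1+\sqrt{\frac{2t_\star d}K}\Big)\le\frac{3\widetilde\rho}{\sqrt{t_\star}} .$$

For $0\le x\le V\le1$ we have $V-x+x^2/3\ge V^2/3\ge1/48$. With (5) and (7), this gives $\mathbb E\int\langle g_t,\bar u_t\rangle dt\ge\sqrt{t_\star}/96$. Lemma 1 proves the claim with $c_\star=c_0/96$. ∎

### A.2 Proof of Proposition 2

If $t_\star\le1$ and $V_{t_\star}\le1/8$, then (5) and Lemma 1 show that the fixed control $\frac{c_0}8v\mathbf 1\{t\le t_\star\}$ gains at least $ct_\star$. Since $|g_t|^2\le(\mathrm{tr}\,\Sigma_t)\,v^\top\Sigma_tv$, we have $V_t\le td$. Taking $t_\star=1/(8d)$ proves the first claim.

For the second, let $t_\star=\min\{1,\log B/(8L^2d)\}$, where $L$ is a large absolute constant. We include the control above in the architecture, so it remains to treat $V_{t_\star}>1/8$.

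For a law $q$, let $q_\star$ be the law of $t_\star X+\xi_{t_\star}$ with $X\sim q$. Define

$$\Psi(q)=\int\langle v,m(t_\star,y)\rangle\,q_\star(dy)-\mathbb Er-D_{\rm KL}(q_\star\|p_\star).$$

If $q$ is finitely supported with denoiser $m^q$, the memoryless control $(m^q(t,Y_t)-m_t)\mathbf 1\{t\le t_\star\}$ has Girsanov density $(dq_\star/dp_\star)(Y_{t_\star})$. Its gain is therefore $\Psi(q)$.

**Step 1: find a good law on a fixed net.** Start with $q^0=(1+\frac1{16}(r-\mathbb Er))p$. The first two terms of $\Psi(q^0)$ sum to $V_{t_\star}/16\ge1/128$, and $\chi^2(q^0\|p)\le1/256$.

Condition $q^0$ on the ball of radius $L\sqrt d$, which discards mass $a\le2/L^2$. The first term of $\Psi$ changes by at most $2a$. The conditioned law has KL divergence at most $1/256-2\log(1-a)$ from $p$.

Next, round to a fixed $L^{-1}$-net of the ball, of size at most $(3L^2\sqrt d)^d$. Comparing Gaussian kernels shows that the first term changes by at most $1/L$. By the chain rule and data processing, the bound on the KL term increases by at most $1/(2L^2)$. For large $L$, the resulting law $q$ has $\Psi(q)\ge1/300$.

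**Step 2: subsample.** Let $\widehat q$ be the empirical law of $n$ independent samples from $q$. Then

$$\mathbb E\Psi(\widehat q)=\Psi(q)-\mathbb ED_{\rm KL}(\widehat q_\star\|q_\star).$$

Let $\varphi_x$ be the density of $\mathcal N(t_\star x,t_\star\mathbf I)$, and let $x,x'\sim q$ be independent. Using $D_{\rm KL}\le\chi^2$ and convexity of the reciprocal,

$$\mathbb ED_{\rm KL}(\widehat q_\star\|q_\star)\le\frac1n\mathbb E\int\frac{\varphi_x^2}{q_\star}\le\frac1n\mathbb E\int\frac{\varphi_x^2}{\varphi_{x'}}=\frac{\mathbb Ee^{t_\star|x-x'|^2}}n\le\frac{\sqrt B}n .$$

For $n=\lceil600\sqrt B\rceil$, some sample thus has gain at least $1/600$. The architecture contains at most $1+(3L^2\sqrt d)^{dn}$ controls, which is at most $2^B$ when $B\ge Cd^4$. ∎

### A.3 Proof of Proposition 3

By rotation, assume that $v$ is the first coordinate vector. Let $\ell=C_0\tau^{-2}\log d$, where $C_0$ is a sufficiently large absolute constant. No other constant below depends on $C_0$. We prove the bound $C\ell^{10}\varepsilon$. As every gain is at most $2$, we may assume $\ell^{10}\varepsilon\le1$. Set

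$$k=\lceil\ell^5(1+\sqrt{Kd})\rceil,\qquad N=\lceil(B+2)e^{k\ell}\rceil,\qquad t_1=\frac{512\log N}d,\qquad t_2=\frac1{16\ell^2},$$

$$\lambda=\frac1{t_1},\qquad\lambda_t=\frac{\lambda}{1+\lambda t},\qquad\kappa^2=\ell t_1,\qquad\varpi=e^{-2\ell^2}.$$

Then $1/d\le t_1\le C\ell^6\varepsilon\le C\ell^{-4}$. In particular,

$$t_1<t_2,\qquad\kappa\le1,\qquad\log N\le d/16,\qquad\ell^5(K+1)\le k\le d/8.$$

We also use $\kappa^2\lambda=\ell$ and $\int_0^\infty\lambda_t^2dt=\lambda$.

**Step 1: construct a random backbone.** Put $d'=d-1-2k\ge d/2$. By the Gilbert–Varshamov bound, there are $a_1,\dots,a_N\in\{\pm\frac14\}^{d'}$ with $|a_i-a_j|^2\ge d/32$ for $i\ne j$.

Draw $I$ uniformly from $\{1,\dots,N\}$. Given $I$, draw the parameters $\omega_i=(\Pi_i,w_i,\mu_i,\phi_i,\nu_i)$ independently over $i$ as follows:

- $\Pi_i$ is a uniformly random rank-$k$ orthogonal projection on $\mathbb R^{2k}$, and $w_i$ is a uniform unit vector in its range.
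- Independently, $\mu_i\sim\mathcal N(0,\lambda\mathbf I_{2k})$, the phase $\phi_i$ is uniform modulo $2\pi$, and $\nu_i\sim\mathcal N(\mathbf 1\{i=I\},1)$.

Finally, let

$$Z\sim\mathcal N(\mu_I,\lambda\Pi_I),\qquad\zeta=\langle w_I,Z-\mu_I\rangle,\qquad R=\cos(\kappa\zeta+\phi_I),\qquad X=(R,Z,a_I).$$

Let $\mathbb P$ be the joint law of these variables and $Y$. Given $\omega=(\omega_i)_i$, the law $p^\omega$ of $X$ is a mixture with weights proportional to $e^{\nu_i}$. This is our backbone, and $m_t$ denotes its output.

In each component, $|\mathbb ER|\le e^{-\ell/2}$ and $\mathbb ER^2\ge(1-e^{-2\ell})/2$, so the variance condition holds. Since $k\lambda\le d/\ell$, we also have $(\mathbb E|X|^4)^{1/2}\le1+Ck\lambda+d/16\le d/2$. By Markov's inequality,

$$\mathbb P(p^\omega\in\mathcal P_d)\ge3/4. \tag{8}$$

Add the zero control to the architecture, and let $b=b(\omega)$ select its best control $u$. The gain of $u$ is nonnegative for every $\omega$. Let $\mathbb Q$ be the resulting joint law, with the same marginal for $\omega$, and put

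$$\mathcal D=D_{\rm KL}(\mathbb Q\|\mathbb P)=\tfrac12\mathbb E_{\mathbb Q}\int|u_t|^2dt\le2/\tau .$$

Since $\mathbb ER=0$, the average gain is $\mathbb E_{\mathbb Q}R-\tau\mathcal D$. We will repeatedly use the entropy inequality

$$a\,\mathbb E_{\mathbb Q}F\le\mathcal D+\log\mathbb Ee^{aF}\qquad(a>0,\ F\text{ bounded}). \tag{9}$$

**Step 2: describe one component.** Split $Y=(Y^0,Y^z,Y^a)$ according to the blocks of $X$, and likewise $u$ and $\xi$. Let $\Lambda_i$ be the log-partition function of $(R,Z)$ in component $i$. Omitting the index on the parameters, put

$$\widehat\zeta=\lambda_t\langle w,y-t\mu\rangle,\qquad\psi=\kappa\widehat\zeta+\phi .$$

Gaussian integration gives

$$\Lambda_i(t,y^0,y)=\langle\mu,y\rangle-\frac t2|\mu|^2+\frac{\lambda_t}2|\Pi(y-t\mu)|^2+\frac k2\log\frac{\lambda_t}\lambda+H_t(y^0,\psi). \tag{10}$$

Here $H_t(y^0,\psi)=\log\mathbb E\exp(y^0\cos U-\frac t2\cos^2U)$ with $U\sim\mathcal N(\psi,\kappa^2\lambda_t)$. This function is even in $\psi$. Differentiating,

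$$\nabla_y\Lambda_i=\mu+\lambda_t\Pi(y-t\mu)+\kappa\lambda_t\beta w,\qquad\beta=\partial_\psi H_t=-\mathbb E_{\rm post}\big[(y^0-tR)\sin(\kappa\zeta+\phi)\big]. \tag{11}$$

The posterior of $\zeta$ is $\mathcal N(\widehat\zeta,\lambda_t)$ reweighted by $e^{y^0R-tR^2/2}$.

Write $m^i=(\nabla\Lambda_i,a_i)$ for the component's denoiser and $M^i=\partial_{y^0}H_t$ for its first coordinate. Then

$$\nabla M^i=(\mathrm{Var}_{\rm post}R,\ \chi^iw_i,\ 0),\qquad\chi^i=\mathrm{Cov}_{\rm post}(\zeta,R)=\kappa\lambda_t\,\partial_\psi\partial_{y^0}H_t .$$

Both $\beta$ and $\chi^i$ are odd in $\psi$. When $|y^0|\le1$ and $t\le1$, the normalized reweighting is at most $e^{5/2}$. In that region, therefore,

$$\mathrm{Var}_{\rm post}\zeta\le e^{5/2}\lambda_t,\qquad\mathrm{Var}_{\rm post}R\le e^{5/2}\kappa^2\lambda_t,\qquad|\chi^i|\le\gamma_t:=e^{5/2}\kappa\lambda_t . \tag{12}$$

Since $Y^0_t=tR+\xi^0_t$, the reflection principle gives

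$$\mathbb P\Big(\sup_{t\le t_2}|Y^0_t|\ge1\Big)\le C\varpi. \tag{13}$$

**Step 3: limit what the controller knows.** Fix $t\in[t_1,t_2]$ and abbreviate $s_j=s_j(t)$. The control $u_t$ is a function of $O=(b,(Y_{s_j},m_{s_j})_j)$. Put $\mathbf y=(Y^0_{s_j},Y^z_{s_j})_j$. Let $o_i$ consist of $\mathbf y$ together with the values of $\nu_i+\Lambda_i$ and $\nabla\Lambda_i$ at these times and points.

We say that a variable is *generated from $o_I$* if it is a function of $o_I$ and of fresh independent randomness. The next three lemmas concern the passive law $\mathbb P$. They are proved in A.5–A.7.

**Lemma 2 (trained bits).** *There is $O'$ generated from $o_I$ such that the laws of $(\omega_I,\mathbf y,O)$ and $(\omega_I,\mathbf y,O')$ are within $C\varpi$ in total variation.*

**Lemma 3 (hidden direction).** *Let $\delta^2=C_1\ell^3(K+1)/k$ for a suitable absolute $C_1$. Every unit vector $e$ generated from $o_I$ satisfies $\mathbb P(|\langle w_I,e\rangle|>\delta)\le C\varpi$.*

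Note that $\delta^2\le C_1\ell^{-2}\le1$. For a unit vector $e$, define

$$F(e)=\frac{\chi^I_t\langle w_I,e\rangle}{\gamma_t\delta}\,\mathbf 1\big\{|Y^0_t|\le1,\ |\langle w_I,e\rangle|\le\delta\big\}\in[-1,1].$$

**Lemma 4 (hidden sign).** *Let $K=0$. If a unit vector $e$ and a bounded scalar $A$ are jointly generated from $o_I$, then $\mathbb E[F(e)A]\le C\sqrt{\ell t}\,\|A\|_2$.*

Let $e_t=u^z_t/|u^z_t|$, with a fixed unit vector used when $u_t^z=0$. Lemmas 2 and 3 give

$$\mathbb P(|\langle w_I,e_t\rangle|>\delta)\le C\varpi. \tag{14}$$

Define $f_{\mathbb P}=\mathbb E[F(e_t)\mid O]$ and $f_{\mathbb Q}=\mathbb E_{\mathbb Q}[F(e_t)\mid O]$. If $K=0$, Lemmas 2 and 4 give

$$\mathbb Ef_{\mathbb P}^2=\mathbb E[F(e_t)f_{\mathbb P}]\le C\sqrt{\ell t}\,\big(\mathbb Ef_{\mathbb P}^2+C\varpi\big)^{1/2}+C\varpi .$$

Since $\varpi\le t$, it follows that $\mathbb Ef_{\mathbb P}^2\le C\ell t$. Pinsker's inequality and the chain rule give $\mathbb E_{\mathbb Q}(f_{\mathbb Q}-f_{\mathbb P})^2\le2\mathcal D$. By (9), $\mathbb E_{\mathbb Q}f_{\mathbb P}^2\le\mathcal D+2\mathbb Ef_{\mathbb P}^2$. Hence

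$$\mathbb E_{\mathbb Q}f_{\mathbb Q}^2\le6\mathcal D+C\ell t\qquad\text{if }K=0. \tag{15}$$

**Step 4: decode the component.** Let $\widehat I$ index the codeword nearest to $Y^a_{t_1}/t_1$. A union bound gives

$$\mathbb P(\widehat I\ne I)\le Ne^{-t_1d/256}=1/N .$$

By Girsanov's formula, as in Duncan (1970), $\frac12\mathbb E\int_{t_1}^{t_2}|m_t-m_t^I|^2dt$ is the mutual information between $I$ and $Y_{[t_1,t_2]}$ given $(\omega,\mathcal F_{t_1})$. This is at most the conditional entropy of $I$ given $\widehat I$, which Fano's inequality bounds by $C\log N/N$.

Define

$$\sigma=t_2\wedge\inf\Big\{t\ge t_1:\ \sup_{s\le t}|Y_s^0|\ge1\ \text{ or }\int_{t_1}^t|m_s-m_s^{\widehat I}|^2ds\ge d^{-2}\Big\},$$

and let $\mathcal B=\{\sigma<t_2\}\cup\{\widehat I\ne I\}$. By (13) and Markov's inequality, $\mathbb P(\mathcal B)\le C\varpi$. Split the reward as

$$R=R_{\rm in}+R_{\rm out},\qquad R_{\rm in}=M^{\widehat I}_\sigma-M^{\widehat I}_{t_1}.$$

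**Step 5: bound $R_{\rm out}$.** Always $|R_{\rm out}|\le3$. Outside $\mathcal B$, it equals

$$R'=M^I_{t_1}+(R-M^I_{t_2}),$$

which is centered under $\mathbb P$. We bound the two terms of $R'$ separately.

At time $t_1$, the mean of the cosine under $\mathcal N(\widehat\zeta,\lambda/2)$ has absolute value at most $e^{-\ell/4}$. Along the exponential interpolation from this Gaussian to the posterior, the derivative of the mean is $\mathrm{Cov}(R,\,y^0R-t_1R^2/2)$. Thus $|M^I_{t_1}|\le e^{-\ell/4}+|Y^0_{t_1}|+t_1$, and $\|M^I_{t_1}\|_{\psi_2}^2\le Ct_1$.

At time $t_2$, we have $|R-\cos\psi|\le\kappa|\zeta-\widehat\zeta|$, and $\zeta-\widehat\zeta\sim\mathcal N(0,\lambda_{t_2})$ under $\mathbb P$. The variable $R-M^I_{t_2}$ equals $R-\cos\psi$ minus its conditional mean given $(\omega,I,\mathcal F_{t_2})$. Its squared $\psi_2$-norm is therefore at most $C\kappa^2/t_2\le C\ell^3t_1$.

Consequently $\mathbb Ee^{aR_{\rm out}}\le e^{Ca^2\ell^3t_1}+Ce^{3a}\varpi$ for all $a>0$. Applying (9) with $a=4/\tau\le\ell$ gives

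$$\mathbb E_{\mathbb Q}R_{\rm out}\le\frac\tau4\mathcal D+\frac{C\ell^3t_1}\tau. \tag{16}$$

**Step 6: bound $R_{\rm in}$.** The function $M^i$ solves $\partial_tM^i+\langle m^i,\nabla M^i\rangle+\frac12\Delta M^i=0$. Itô's formula under $\mathbb Q$ therefore gives

$$\mathbb E_{\mathbb Q}R_{\rm in}=\mathbb E_{\mathbb Q}\int_{t_1}^\sigma\big\langle\nabla M^{\widehat I},\ m_t-m_t^{\widehat I}+u_t\big\rangle\,dt .$$

By (12) and the definition of $\sigma$, the term $m_t-m_t^{\widehat I}$ contributes at most $C\sqrt\ell/d$. By Young's inequality, the coordinate $u^0$ contributes at most

$$\frac\tau8\mathbb E_{\mathbb Q}\int|u_t^0|^2dt+\frac{C\kappa^4\lambda}\tau,\qquad\text{where }\kappa^4\lambda=\ell^2t_1 .$$

For $u^z$, let $\mathcal B_t=\mathcal B\cup\{|\langle w_I,e_t\rangle|>\delta\}$. For $t_1\le t<t_2$ we have, pointwise,

$$\mathbf 1\{t<\sigma\}\,\chi_t^{\widehat I}\langle w_{\widehat I},u_t^z\rangle\le\gamma_t|u_t^z|\big(\delta F(e_t)+2\cdot\mathbf 1_{\mathcal B_t}\big).$$

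Since $|u_t^z|$ is a function of $O$, the $\mathbb Q$-expectation of the right side is at most

$$\frac\tau8\mathbb E_{\mathbb Q}|u_t^z|^2+\frac{C\gamma_t^2}\tau\Big(\delta^2\,\mathbb E_{\mathbb Q}f_{\mathbb Q}^2+\mathbb Q(\mathcal B_t)\Big).$$

By (14) and (9) with $a=\ell^2$, we have $\mathbb Q(\mathcal B_t)\le\ell^{-2}(\mathcal D+Ce^{-\ell^2})$. We also have $\int\gamma_t^2dt\le C\ell$ and $\gamma_t\le C\kappa/t$. The remaining integral is bounded in two cases.

- If $K\ge1$, then $|f_{\mathbb Q}|\le1$ and $\delta^2\le C\ell^{-2}\varepsilon$ give $\int_{t_1}^{t_2}\gamma_t^2\delta^2\,\mathbb E_{\mathbb Q}f_{\mathbb Q}^2\,dt\le C\varepsilon$.
- If $K=0$, then (15) bounds the same integral by $C\mathcal D/\ell+C\kappa^2\ell\log d\le C\mathcal D/\ell+C\ell^3t_1$.

In both cases,

$$\mathbb E_{\mathbb Q}R_{\rm in}\le\Big(\frac\tau4+\frac C{\tau\ell}\Big)\mathcal D+\frac C\tau(\ell^3t_1+\varepsilon). \tag{17}$$

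For large $C_0$ we have $C/(\tau\ell)\le\tau/4$. Adding (16) and (17) gives

$$\mathbb E_{\mathbb Q}R-\tau\mathcal D\le C\ell^{10}\varepsilon .$$

The left side is an average of nonnegative gains. By (8), some $p^\omega\in\mathcal P_d$ satisfies the claimed bound. ∎

### A.4 Proof of Lemma 1

Let $L_t=\int_0^t\langle\bar u_s,dW_s\rangle$, and let $D_t$ be the stochastic exponential of $\eta L$, where $0<\eta\le1/24$. Novikov's condition shows that $\eta\bar u$ is admissible. By Cauchy–Schwarz,

$$\mathbb ED_\infty^4\le\big(\mathbb Ee^{28\eta^2\mathcal E}\big)^{1/2}\le2 .$$

Since $D-1=\eta\int D\,dL$, Itô's isometry and Doob's inequality give $\|\sup_t|D_t-1|\|_2\le C\eta$. The Burkholder–Davis–Gundy inequality then gives

$$\mathbb E|D_\infty-1-\eta L_\infty|\le C\eta\,\mathbb E\Big[\sup_t|D_t-1|\sqrt{\mathcal E}\Big]\le C\eta^2 .$$

By (1), $\mathbb E[L_\infty r]=\mathbb E\int\langle g_t,\bar u_t\rangle dt\ge\rho$. The KL cost is $\frac{\eta^2}2\mathbb E[D_\infty\mathcal E]\le C\eta^2$. As $|r|\le1$, the gain is at least $\eta\rho-C\eta^2$. Take $\eta=c_0\rho$ with $c_0$ small. ∎

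### A.5 Proof of Lemma 2

Let $\mathbf o=(o_1,\dots,o_N)$. Consider the reference law under which $I$, the $\omega_i$ and $\mathbf y$ are independent, every $\nu_i$ is standard normal, and $\mathbf y$ is sampled from Brownian motion. Relative to it, the true law has density

$$\exp\big(\nu_I+\Lambda_I(t,Y_t^0,Y_t^z)-\tfrac12\big).$$

This depends only on $(I,\mathbf o)$. Hence $I,\omega_1,\dots,\omega_N$ are independent given $\mathbf o$, and $p_i:=\mathbb P(I=i\mid\mathbf o)$ is proportional to $\exp(\nu_i+\Lambda_i(t,Y_t^0,Y_t^z))$.

Given $\mathbf o$, draw an independent copy $b'$ of $b$. Let $T_i$ be the conditional total variation distance between $(\omega_i,b)$ and $(\omega_i,b')$. By conditional independence, the mutual informations between $b$ and the $\omega_i$ sum to at most $\log(2^B+1)$. Pinsker's inequality then gives $\sum_iT_i^2\le B+1$.

Put $q=\varpi^2/(B+1)$. The total variation distance between $(\mathbf o,I,\omega_I,b)$ and $(\mathbf o,I,\omega_I,b')$ is

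$$\mathbb E\sum_ip_iT_i\le\mathbb P(p_I>q)+\sqrt{q(B+1)}=\mathbb P(p_I>q)+\varpi .$$

To bound $\mathbb P(p_I>q)$, retain only $(I,\omega,Y_t^0,Y_t^z)$, and change the reference law of the last two variables to $\mathcal N(0,t\lambda\mathbf I_{2k+1})$. At most $1/q$ indices have $p_i>q$, so the event has reference probability at most $1/(qN)$. The log-density of the true law is now at most

$$\nu_I+(k+\tfrac12)\log\lambda+\frac{|(Y_t^0,Y_t^z)|^2}{2t\lambda}.$$

Since $1\le\lambda\le d$ and $t\le1$, Gaussian tail bounds show that this is at most $Ck\log d\le k\ell/2$, except with probability $Ce^{-k}$. Therefore

$$\mathbb P(p_I>q)\le Ce^{-k}+\frac{e^{k\ell/2}}{qN}\le C\varpi .$$

Finally, $m_s$ is the average of the $m_s^i$ with weights proportional to $e^{\nu_i+\Lambda_i+\langle a_i,Y_s^a\rangle}$. Thus $O$ is a function of $(\mathbf o,I,b)$ and the independent noise $\xi^a$. Define $O'$ by substituting $b'$ for $b$.

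To generate $O'$ from $o_I$, draw a uniform label, draw the other components from their priors, evaluate them at $\mathbf y$, and draw $b'$ and $\xi^a$. This gives the correct joint law with $(\omega_I,\mathbf y)$, because the label and the other components are independent of that pair. ∎

### A.6 Proof of Lemma 3

Drop the index $I$. By (10), $o$ is a function of $\mu$ and of the corresponding observation for the centered pair $(Z-\mu,\,Y_s^z-s\mu)$. The centered model is independent of $\mu$. We may therefore absorb $\mu$ into the fresh randomness and assume $\mu=0$.

List the distinct observation times as $0<s_1<\dots<s_J=t$, with $J\le K+1$, and now put $s_0=0$. Write $z_s=\nabla_y\Lambda(s,Y_s^0,Y_s^z)$. Let $E$ be the span of the observed vectors $Y^z_{s_j}$ and $z_{s_j}$, and let $w_E$ be the projection of $w$ onto $E$.

**Step 1: the part outside $E$.** The joint law of $(w,o)$ is invariant under simultaneous rotations of its vectors in $\mathbb R^{2k}$. Rotations that fix $E$ pointwise also fix $o$. Hence, given $(o,w_E)$, the vector $w-w_E$ is uniform on a sphere in $E^\perp$. As $\dim E^\perp\ge k$,

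$$\mathbb P\big(|\langle w-w_E,e\rangle|>2\ell/\sqrt k\big)\le2\varpi .$$

**Step 2: the part inside $E$.** By (11),

$$n_s:=Y_s^z-z_s/\lambda_s=(\mathbf I-\Pi)\xi^z_s-\kappa\beta_sw .$$

Both $z$ and $n$ vanish at time zero, so $E$ is spanned by the normalized increments

$$\frac{z_{s_j}-z_{s_{j-1}}}{\sqrt{\lambda_{s_{j-1}}-\lambda_{s_j}}}=x_jw+G_j,\qquad\frac{n_{s_j}-n_{s_{j-1}}}{\sqrt{s_j-s_{j-1}}}=x_j'w+G_j',$$

where $G_j,G_j'\perp w$.

Condition on the component's parameters. The $G_j'$ are independent standard Gaussians in $\ker\Pi$. The $G_j$ are independent standard Gaussians in the range of $\Pi-ww^\top$, because $\lambda_s(\Pi-ww^\top)Y_s^z$ is a Gaussian martingale with coordinate variance $\lambda-\lambda_s$.

An $n\times J$ standard Gaussian matrix has least singular value at least $\sqrt n-\sqrt J-a$, except with probability $e^{-a^2/2}$ (Davidson and Szarek, 2001). Thus, except with probability $2\varpi$, both matrices $(G_j)$ and $(G_j')$ have least singular value at least $\sqrt k/2$.

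On that event, a combination of the increments with coefficient vector $\alpha$ has norm at least $\sqrt k\,|\alpha|/2$. Its inner product with $w$ is at most $|\alpha|\,|(x,x')|$. Hence

$$|w_E|^2\le4|(x,x')|^2/k .$$

It remains to bound $(x,x')$. In the filtration of the component's parameters and observations, $\langle w,z_s\rangle$ is a martingale. So is $\beta_s$, because by (11) it is the conditional expectation of the martingale $-\xi_s^0\sin(\kappa\zeta+\phi)$.

Stop both processes when $|Y^0|$ first reaches $1$. By (12), the quadratic variation rate of $\langle w,z_s\rangle$ is at most $C\lambda_s^2$. Differentiating the posterior expectation in (11) gives $|\partial_{y^0}\beta|\le3$ and $|\nabla_y\beta|\le C\sqrt{\lambda_s}$. The rate for $\kappa\beta$ is therefore at most $C\ell$.

Each stopped coefficient $x_j$ or $x_j'$ thus has squared $\psi_2$-norm at most $C\ell$. By Jensen's inequality, the stopped coefficients satisfy

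$$\mathbb E\exp\big(|(x,x')|^2/(CJ\ell)\big)\le2 .$$

Together with (13), this shows $|(x,x')|^2\le CJ\ell^3$ except with probability $C\varpi$. Combining the two steps proves the lemma. ∎

### A.7 Proof of Lemma 4

Drop the index $I$ and write $\mu=\theta w+\mu^\perp$ with $\mu^\perp\perp w$. Condition on $\Pi$, $w$, $\mu^\perp$, the state $(y^0,y)$, and the fresh randomness that generates $(e,A)$.

Parameterize the remaining variables by $(\psi,\theta,\nu)$, with $\psi$ taken modulo $2\pi$. Replacing $\phi$ by $\psi$ is a shear, so their conditional density is

$$\varrho\propto\exp\Big(-\frac{\theta^2}{2\lambda}-\frac{\nu^2}2+\nu+\Lambda\Big).$$

By (10), $\Lambda=q(\theta)+H_t(y^0,\psi)$ for a quadratic function $q$ with $q'(\theta)=\widehat\zeta/\lambda$ and $|q''|\le1/\lambda$. By (11),

$$\langle w,\nabla_y\Lambda\rangle=\lambda_t\big(\langle w,y\rangle+\theta/\lambda+\kappa\beta\big).$$

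The other components of $\nabla_y\Lambda$ are fixed by the conditioning.

Define $\mathsf T(\psi,\theta,\nu)=(-\psi,\theta',\nu')$, where

$$\theta'=\theta+2\kappa\lambda\beta(\psi),\qquad\nu'=\nu+q(\theta)-q(\theta').$$

Since $\beta$ is odd, $\mathsf T$ is an involution. Its Jacobian is triangular with determinant $-1$, so it preserves Lebesgue measure. Since $H_t$ is even, it preserves $\nu+\Lambda$ and $\nabla\Lambda$. It therefore preserves $o$, $e$ and $A$, while changing the sign of $\chi$ and hence of $F(e)$.

Pairing each point with its image gives

$$\mathbb E[F(e)A]=\mathbb E\big[F(e)A\tanh(L/2)\big],\qquad L=\log\frac{\varrho}{\varrho\circ\mathsf T}=\frac{\theta'^2-\theta^2}{2\lambda}+\frac{\nu'^2-\nu^2}2 .$$

Put $\Delta=(\theta'-\theta)/\sqrt\lambda=2\sqrt\ell\,\beta$. Then $|\nu'-\nu|\le|\Delta||\widehat\zeta|/\sqrt\lambda+\Delta^2/2$. Treating $|\Delta|\le1$ and $|\Delta|>1$ separately, we obtain

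$$|\tanh(L/2)|\le C|\Delta|\Big(1+\frac{\theta^2}\lambda+\frac{\widehat\zeta^2}\lambda+\nu^2\Big).$$

Under $\mathbb P$, each of $\theta/\sqrt\lambda$, $\widehat\zeta/\sqrt\lambda$ and $\nu-1$ is centered Gaussian with variance at most one. Moreover, (11) and conditional Jensen give $\|\beta\|_4\le\|\xi_t^0\|_4\le C\sqrt t$. Hölder's inequality yields $\|\tanh(L/2)\|_2\le C\sqrt{\ell t}$. Since $|F(e)|\le1$, Cauchy–Schwarz completes the proof. ∎
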